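\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\mse}{\mathrm{mse}}
\newcommand{\sev}{\mathrm{sev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\Var}{\mathbb{V}_{\boldsymbol{Y}}}
\newcommand{\Xh}{\hat{\boldsymbol{X}}}
\newcommand{\Xs}[1]{\hat{\boldsymbol{X}}^{*}_{#1}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}

\title{A Short Proof of the Uncertainty Principle\\ for Risk-Aware Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the uncertainty principle of Koumpis
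and Kalogerias. The principle says that the product of the mean squared error
($\mse$) and the average predictive squared error variance ($\sev$) is
minimized, over all estimators, by a member of an explicit one-parameter family.
We write the square root of the product as an infimum of weighted sums and
minimize over the estimator first. A single chain of inequalities then gives the
bound together with its attainment. The monotonicity, continuity and limiting
behavior of the family, on which the original proof rests, are not needed, and
no hypothesis is added.
\end{abstract}

\section{Introduction}\label{sec:intro}

An estimator that is accurate on average may still have a very volatile squared
error, particularly when the posterior is skewed. Risk-aware estimation gives up
some average accuracy in order to reduce this volatility, and one would like to
know how favorable the exchange can be.

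Kalogerias, Chamon, Pappas and Ribeiro \cite{KCPR} measured volatility by the
$\sev$ and minimized the $\mse$ under a constraint on it. They obtained a
closed-form family of estimators $\Xs{\mu}$, indexed by a risk-aversion
parameter $\mu$. Koumpis and Kalogerias \cite[Theorem 1]{KK} then showed that
the product $\mse\cdot\sev$ has a minimum along this family, and that no
square-integrable estimator goes below that minimum.

Their proof, the only one we know of, matches a given estimator with a member of
the family having the same $\sev$ or the same $\mse$. It uses the intermediate
value theorem in three cases, two of which split further. To prepare for this,
it imports the optimality of $\Xs{\mu}$ from \cite{KCPR}, computes the limit of
$\Xs{\mu}$ as $\mu\to\infty$, and proves a monotonicity lemma and a continuity
lemma. The last requires differentiation in $\mu$, Lipschitz estimates for both
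criteria, and separate estimates at infinity. This paper shows that the matching
can be avoided altogether. It makes two contributions.

\textbf{--A Direct Proof of the Principle (Section \ref{sec:main}).}
We prove the full theorem from the minimization of a quadratic on $\mathbb{R}^n$
and the arithmetic--geometric mean inequality, in the form
\begin{equation}\label{eq:amgm}
2\sqrt{ab}=\inf_{t>0}\{a/t+tb\},\qquad a,b\in(0,\infty].
\end{equation}
Both ingredients are known. The quadratic comes from \cite{KCPR}; see also its
perfect-square form in \cite[Lemma 1]{KK2}. Minimizing a product through
\eqref{eq:amgm} is the parametric device of Konno and Kuno in multiplicative
programming \cite{KonnoKuno,KunoKonno}. The same passage between products and
weighted sums is familiar for quantum uncertainty relations, e.g.,
\cite{Namiki}. Our observation is that this device makes all analysis of the
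curve $\mu\mapsto\Xs{\mu}$ unnecessary, even for the existence of an optimal
$\mu$. The proof invokes no result from these papers.

\textbf{--Equality and Endpoint Behavior (Section \ref{sec:disc}).}
As a by-product, we show that in the nondegenerate case every estimator
attaining the bound is $\Xs{\mu}$ with $\mu=2\,\mse/\sev$, which confines the
search for $\mu$ to an explicit interval. We also show by example how the
theorem has to be read when $\Xs{\infty}$ is not square-integrable. The proof of
the principle does not depend on this section.

\section{The Risk-Aware Family of Estimators}\label{sec:setup}

Let the state $\X\in\mathbb{R}^n$ and the observation $\Y$ be random vectors on
a common probability space. As in \cite{KK}, we assume that
$T\triangleq\E\{\|\X\|_2^3\,|\,\Y\}$ is square-integrable. An \emph{estimator}
is any $\sigma\{\Y\}$-measurable random vector $\Xh\in\mathbb{R}^n$, and it is
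\emph{admissible} if it is square-integrable. With $\Var$ denoting conditional
variance given $\Y$, put
\begin{equation}
\mse(\Xh)\triangleq\E\{\|\X-\Xh\|_2^2\}
\quad\text{and}\quad
\sev(\Xh)\triangleq\E\{\Var\{\|\X-\Xh\|_2^2\}\}.
\end{equation}
These quantities are treated as finite in \cite{KK}. We allow values in
$[0,\infty]$, with the usual rule $0\cdot\infty=0$.

Define the posterior statistics
\begin{equation}
\m\triangleq\E\{\X\,|\,\Y\},\qquad
\Sig\triangleq\mathrm{Cov}\{\X\,|\,\Y\},\qquad
\R\triangleq\E\{\|\X\|_2^2\,(\X-\m)\,|\,\Y\}.
\end{equation}
The risk-aware estimators of \cite{KCPR,KK} are
\begin{align}
\Xs{\mu}&\triangleq(\I+2\mu\Sig)^{-1}(\m+\mu\R),\qquad 0\le\mu<\infty,
\label{eq:xmu}\\
\Xs{\infty}&\triangleq\tfrac12\Sig^{\dagger}\R+(\I-\Sig^{\dagger}\Sig)\m,
\label{eq:xinf}
\end{align}
where $\Sig^{\dagger}$ is the Moore--Penrose pseudoinverse. The last term of
\eqref{eq:xinf} is the projection of $\m$ onto $\ker\Sig$, which \cite{KK}
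writes in an eigenbasis. We take these formulas as definitions. For finite $\mu$
the estimator is admissible, since
$\|\Xs{\mu}\|_2\le\|\m\|_2+\mu\|\R\|_2\le T^{1/3}+2\mu T$ by Jensen's
inequality.

\section{The Uncertainty Principle via Weighted Sums}\label{sec:main}

We need only one fact about the family. It follows by expanding a square, which
is done in the Appendix.

\begin{lem}[\textbf{Weighted Optimality}]\label{lem}
Among all estimators, $\Xs{\mu}$ minimizes $\mse+\frac{\mu}{2}\,\sev$ for each
$\mu\in[0,\infty)$, and $\Xs{\infty}$ minimizes $\sev$.
\end{lem}

The weight $\mu/2$ agrees with the Lagrangian of \cite{KCPR}. It is written as
$\mu$ in \cite{KK}, but rescaling the parameter has no effect on the following
statement, which is Theorem 1 of that paper.

\begin{thm}[\textbf{Uncertainty Principle}]\label{thm}
The function $\mu\mapsto\mse(\Xs{\mu})\,\sev(\Xs{\mu})$ attains a minimum
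$\mathfrak{h}$ on $[0,\infty]$. Every estimator $\Xh$, and in particular every
admissible one, obeys
\begin{equation}
\mse(\Xh)\,\sev(\Xh)\;\ge\;\mathfrak{h}\;\ge\;\mse(\Xs{0})\,\sev(\Xs{\infty}).
\end{equation}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm}]
Put $M\triangleq\mse(\Xs{0})$ and $S\triangleq\sev(\Xs{\infty})$. By Lemma
\ref{lem}, every estimator has $\mse\ge M$ and $\sev\ge S$, so its product is at
least $MS$. It therefore suffices to find $\mu^\star\in[0,\infty]$ such that
$\Xs{\mu^\star}$ has the least product of all estimators. If $M=0$ take
$\mu^\star=0$, and if $S=0$ take $\mu^\star=\infty$. Otherwise, let
\begin{equation}
V(t)\triangleq\inf_{\Xh}\big\{\mse(\Xh)/t+t\,\sev(\Xh)\big\},\qquad t>0.
\end{equation}
Comparing terms gives $V(t)\le\max\{t/s,s/t\}\,V(s)$ for all $s,t>0$, so $V$ is
either finite and continuous or identically infinite. Moreover,
$V(t)\ge M/t+tS\to\infty$ as $t\to0$ and as $t\to\infty$. Hence $V$ has a
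minimizer $\tau\in(0,\infty)$. By Lemma \ref{lem}, the infimum defining
$V(\tau)$ is attained by $\Xs{\mu^\star}$ with $\mu^\star=2\tau^2$. Applying
\eqref{eq:amgm} twice, we get, for every estimator $\Xh$,
\[
2\sqrt{\mse(\Xs{\mu^\star})\,\sev(\Xs{\mu^\star})}
\;\le\;V(\tau)
\;\le\;\inf_{t>0}\big\{\mse(\Xh)/t+t\,\sev(\Xh)\big\}
\;=\;2\sqrt{\mse(\Xh)\,\sev(\Xh)}.\qedhere
\]
\end{proof}

When $MS>0$, choosing $\Xh=\Xs{\mu^\star}$ in the last line also gives a formula
for the constant:
\begin{equation}\label{eq:h}
2\sqrt{\mathfrak{h}}=\min_{t>0}V(t).
\end{equation}

\section{Equality, Endpoint Behavior and Discussion}\label{sec:disc}

Section 4 of \cite{KK} asks where along the family the bound is attained. The
equality case of \eqref{eq:amgm} gives an answer in terms of the numbers $M$ and
$S$ above.

\begin{cor}[\textbf{Balance and Localization}]\label{cor}
Suppose that $MS>0$ and $\mathfrak{h}<\infty$. If
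$\mse(\Xh)\,\sev(\Xh)=\mathfrak{h}$, then $\Xh=\Xs{\mu}$ almost surely, where
\begin{equation}\label{eq:loc}
\mu=\frac{2\,\mse(\Xh)}{\sev(\Xh)}\in
\Big[\frac{2M^2}{\mathfrak{h}},\,\frac{2\mathfrak{h}}{S^2}\Big].
\end{equation}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor}]
For $t=\sqrt{\mu/2}$, formula \eqref{eq:h} gives
$\mse(\Xh)/t+t\,\sev(\Xh)=2\sqrt{\mathfrak{h}}\le V(t)$. Thus $\Xh$ and
$\Xs{\mu}$ give the same finite value to $\mse+\frac{\mu}{2}\sev$. So $\Xh$
almost surely minimizes the strictly convex quadratic \eqref{eq:quad} of the
Appendix, whose only minimizer is $\Xs{\mu}$. The bounds follow from
$\mu=2\,\mse(\Xh)^2/\mathfrak{h}=2\mathfrak{h}/\sev(\Xh)^2$.
\end{proof}

The interval in \eqref{eq:loc} remains valid if $\mathfrak{h}$ is replaced by
the upper bound $M\,\sev(\Xs{0})$. It can then be computed from the two
endpoints of the family alone.

Next, we explain the rule $0\cdot\infty=0$. It matters only when $\Xs{\infty}$
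has zero $\sev$ and is not admissible. The moment assumption permits this, and
the following example shows that the rule is then forced. Let $Y=k$ with
probability $2^{-k}$, $k\ge1$. Given $Y=k$, let $X$ equal $a_k=2^{k/2}$ with
probability $p_k=8^{-k}$, and $0$ otherwise. Then $T\le1$ and $M>0$, and the
conditional variance of $(X-x)^2$ is
\[
p_k(1-p_k)\,a_k^2\,(a_k-2x)^2 .
\]
The only estimator with zero $\sev$ is therefore $\hat X^*_\infty=a_Y/2$, and
its $\mse$ is $\sum_k\frac14=\infty$. In particular, every admissible estimator
has a positive product. However, the admissible truncation
$\frac12a_Y\mathbf{1}_{\{Y\le N\}}$ has $\mse\le N/4+1$ and $\sev\le4^{-N}$, so
these products have infimum zero. For this model, Theorem \ref{thm} can hold
only if the product at $\mu=\infty$ is read as zero.

\section{Conclusion}

The $\mse$/$\sev$ uncertainty principle, including the existence of an optimal
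risk-aversion parameter, follows from the optimality of the risk-aware
estimators for weighted sums. The proof never examines how these estimators vary
with $\mu$. It therefore applies unchanged to any two nonnegative criteria on
any class of estimators, provided that each nonnegative combination of the
criteria has a minimizer in the class.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}

Fix an observation with $T<\infty$ and work under the posterior law of $\X$. For
$\x\in\mathbb{R}^n$, the expansion
$\|\X-\x\|_2^2=\|\X\|_2^2-2\x^\top\X+\|\x\|_2^2$ gives
\begin{align}
e(\x)&\triangleq\E\{\|\X-\x\|_2^2\,|\,\Y\}
 =\E\{\|\X\|_2^2\,|\,\Y\}-2\x^\top\m+\x^\top\x,\\
v(\x)&\triangleq\Var\{\|\X-\x\|_2^2\}
 =\Var\{\|\X\|_2^2\}-4\x^\top\R+4\x^\top\Sig\x .
\end{align}
On the right, only $\Var\{\|\X\|_2^2\}$ can be infinite, and it does not depend
on $\x$. Up to terms free of $\x$, the function $e+\frac{\mu}{2}v$ equals
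\begin{equation}\label{eq:quad}
\x^\top(\I+2\mu\Sig)\x-2\x^\top(\m+\mu\R).
\end{equation}
This quadratic is strictly convex, and its minimizer is \eqref{eq:xmu}.

Likewise, $v$ is minimized by any solution of $2\Sig\x=\R$. If
$\Sig\w=\boldsymbol{0}$, then $\w^\top(\X-\m)=0$ almost surely under the
posterior, so $\w^\top\R=0$. Hence $\R$ lies in $(\ker\Sig)^\perp$, the range of
$\Sig$, and \eqref{eq:xinf} gives
$2\Sig\Xs{\infty}=\Sig\Sig^\dagger\R=\R$.

Thus, for every estimator $\Xh$, almost surely
\[
e(\Xs{\mu})+\tfrac{\mu}{2}v(\Xs{\mu})\le e(\Xh)+\tfrac{\mu}{2}v(\Xh)
\quad\text{and}\quad
v(\Xs{\infty})\le v(\Xh).
\]
All terms are nonnegative, and taking expectations proves the lemma.
\hfill$\square$

\end{document}
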